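\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{thrm}{Theorem}[subsection]
\newtheorem{prpstn}{Proposition}[subsection]
\newtheorem{lmm}{Lemma}[subsection]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Finite-Past Prediction of Long-Memory Processes:\\
Necessary and Sufficient Conditions for the Minimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A long-memory series with memory parameter $d$ is predicted from $k$ observations, by least squares or by truncating the Wiener-Kolmogorov predictor. For every process with regularly varying moving-average coefficients, we bound both excess errors from below, with exact constants and uniformly in the horizon. We then find all the processes that attain these bounds. In particular, the relative excess error of the fitted AR($k$) model is equivalent to $d^2/k$ if and only if the Fourier coefficients $c_j$ of the log-spectral density satisfy $\sum_{j>k}(c_j-d/j)^2=o(1/k)$, and if and only if the partial autocorrelations satisfy the same condition.
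\end{abstract}

A forecaster who has only $k$ observations does worse than one who knows the whole past. We call the difference between their mean-squared errors the excess error, and we measure it in units of the innovation variance. For an invertible ARMA process it decays exponentially. Under long memory it decays slowly. \citet{godet07,godet09} bounded it by $O(k^{-1+\delta})$, for every $\delta>0$, from upper bounds on the autoregressive and moving-average coefficients. The main theorem of \citet{godet07} states the rate $O(k^{-1})$ for the fitted AR($k$) model, and fractionally integrated noise is given as an example which attains it.

More is known for particular classes of processes (see \citet{bg} for a survey). \citet{is} obtained the exact order $1/k$ for spectral densities with power singularities and a positive H\"older factor. \citet{inoue00,inoue02} discovered the equivalent $d^2/k$, and \citet{inoue08} proved it when the autoregressive and moving-average coefficients are both regularly varying. It also follows from Fisher-Hartwig asymptotics when the regular factor of the density is smooth \citep{dik}. Fractional Gaussian noise was treated recently by \citet{ck}; see also \citet{cai}. These results concern one-step prediction and give sufficient conditions. For several steps, \citet{ik} and \citet{yang} study the predictor coefficients, and \citet{godet07} gives the upper bound $O(h^{2d+\delta}k^{-1+\delta})$ at horizon $h$. Our aim is a necessary and sufficient condition, together with the exact error at all horizons.

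Section \ref{model} introduces the assumptions, and Section \ref{wk} expresses the errors through Hankel matrices. In Section \ref{ar} we first show that, in the class of \citet{godet07}, the bound $O(k^{-1})$ can fail, while $d^2/k$ is always a lower bound on average. We then prove the main result, Theorem \ref{main}. Among all nondeterministic processes whose partial sums have a regularly varying variance of index $1+2d$, it characterises those whose excess error is equivalent to $d^2/k$.

Section \ref{hstep} deals with $h$ steps. Let $S_h$ be the sum of the first $h$ moving-average coefficients. When these coefficients are regularly varying, the excess error is asymptotically at least
\[
\frac{d^2}{1-2d}\,\frac{S_h^2}{h}\left[1-\Big(\frac{k}{k+h}\Big)^{1-2d}\right],
\]
uniformly in $h$, with no assumption on the autoregressive coefficients (Theorem \ref{lower}). This bound is attained uniformly in $h$ exactly under the condition of Theorem \ref{main}, and the same holds for the truncated predictor with another explicit function (Theorem \ref{equiv}).

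\section{Model}\label{model}

\subsection{Notation and Assumptions}

Fix $d\in(0,1/2)$. Let $(X_n)_{n\in\mathbb Z}$ be a real, centred, weakly stationary process with autocovariance $\sigma$. We suppose that it is nondeterministic, and we scale it so that its innovations $\varepsilon_n$ have variance $1$. Let $b_0=1,b_1,\dots$ be its Wold coefficients. The function $B(z)=\sum b_jz^j$ is outer in the Hardy space $H^2$. Put
\[
A(z)=\frac1{B(z)}=\sum_{j\ge0}a_jz^j,\quad \log B(z)=\sum_{j\ge1}c_jz^j,\quad
S_h=\sum_{j<h}b_j,\quad V(n)=\Var\sum_{j=1}^nX_j .
\]
If $X$ is purely nondeterministic, its spectral measure is $f\dd\theta/2\pi$ with $f=|B(e^{\ii\theta})|^2$, and the $c_j$ are the Fourier coefficients of $\log f$. The partial autocorrelations are denoted by $\alpha_1,\alpha_2,\dots$

We identify a sequence with its generating function, and $\|\cdot\|$ is the norm of $\ell^2$, the norm of $L^2(\mathrm d\theta/2\pi)$ or the operator norm. Constants $C$ may depend on the process. For the uniform convergence theorem, Potter's bounds and Karamata's Abelian theorem, see \citet{bgt}.

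A superscript $\circ$ refers to fractionally integrated noise F($d$), for which $B^\circ=(1-z)^{-d}$ and $c^\circ_j=d/j$. With $(x)_j=\Gamma(x+j)/\Gamma(x)$, we have \citep{hosking}
\[
b_j^\circ=\frac{(d)_j}{j!},\qquad dS_h^\circ=hb_h^\circ,\qquad \alpha_j^\circ=\frac d{j-d},\qquad
\sigma^\circ(j)=\frac{\Gamma(1-2d)}{\Gamma(1-d)^2}\frac{(d)_j}{(1-d)_j}.
\]
In particular $S_h^\circ\sim h^d/\Gamma(1+d)$, and $V^\circ(n)/n^{1+2d}$ has a positive limit. We shall use two conditions.
\begin{itemize}
\item[(M)] $X$ is purely nondeterministic and, for some positive slowly varying $L$,
\[
\sum_{j\ge n}\big(b_j-L(j)b_j^\circ\big)^2=o\big(n^{2d-1}L(n)^2\big).
\]
\item[(C)] $X$ is purely nondeterministic and $\sum_{j\ge n}(c_j-d/j)^2=o(1/n)$.
\end{itemize}
Condition (M) is weaker than the usual assumption that $b_j\sim j^{d-1}L(j)$ for some slowly varying $L$.

To interpret (C), recall that for $u\in L^2$
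\begin{equation}\label{modulus}
\sum_{|j|\ge n}|\hat u(j)|^2=o(1/n)\iff\|u(\cdot+t)-u\|^2=o(|t|)\quad(t\to0).
\end{equation}
Indeed the last squared norm is $4\sum|\hat u(j)|^2\sin^2(jt/2)$. One sums over dyadic blocks for the direct implication, and averages over $0<t<2/n$ for the converse. So (C) says that $f=|1-e^{\ii\theta}|^{-2d}e^{u}$ with $u$ as in \eqref{modulus}.

\subsection{First Consequences}

\begin{lmm}\label{lemM}
Assume {\rm(M)} and let $\lambda_n=S_n/S_n^\circ$. Then $\lambda_n\sim L(n)$ and
\begin{equation}\label{approxb}
\sum_{j<n}|b_j-\lambda_nb_j^\circ|+\Big(n\sum_{j\ge n/2}(b_j-\lambda_nb_j^\circ)^2\Big)^{1/2}=o(S_n).
\end{equation}
Uniformly over polynomials $p$ of degree at most $n$,
\begin{equation}\label{approxB}
\|p\,(B-\lambda_nB^\circ)\|\le o(S_n)\|p\|.
\end{equation}
Moreover $V$ is regularly varying with index $1+2d$.
\end{lmm}

\begin{proof}
Write $b_j-L(n)b_j^\circ=(b_j-L(j)b_j^\circ)+(L(j)-L(n))b_j^\circ$. Apply (M) and the Cauchy-Schwarz inequality on dyadic blocks to the first term, and uniform convergence and Potter's bounds to the second. Since $0<d<1/2$, the left side of \eqref{approxb}, with $L(n)$ in place of $\lambda_n$, is $o(n^dL(n))$. This gives $\lambda_n\sim L(n)$, and then \eqref{approxb}.

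For \eqref{approxB}, cut the series $B-\lambda_nB^\circ$ at the index $n$, and use Young's inequality and $\|p\|_{\ell^1}\le\sqrt{n+1}\,\|p\|$. The choice $p=1+z+\dots+z^{n-1}$ gives $V(n)\sim\lambda_n^2V^\circ(n)$.
\end{proof}

\begin{lmm}\label{lemC}
Condition {\rm(C)} implies {\rm(M)} and $A\in H^2$.
\end{lmm}

\begin{proof}
Let $g=\log(B/B^\circ)=\sum g_jz^j$. By (C), $\sum_{n\le j<2n}|g_j|\to0$. Summing over dyadic blocks, with $r=1-1/n$, we get
\[
\sum_{j<n}|g_j|=o(\log n),\qquad \lim_{|z|\to1}(1-|z|)|g'(z)|=0,\qquad\|g'(r\,\cdot)\|^2=o(n).
\]
For each $\delta>0$ and large $n$, Chebyshev's inequality applied to $\sum_{j\ge n}g_jz^j$ shows that $\{|g|>\delta\log n+1\}$ has measure at most $1/n$ on the circle. Hence $e^{|g|}\in L^2$, and the outer function $A=(1-z)^de^{-g}$ is in $H^2$.

The second estimate shows that $L(x)=e^{g(1-1/x)}$ is slowly varying, and that $g(re^{\ii\theta})-g(r)\to0$ when $n\theta$ is fixed. Integrate $g'$ from $r$ to $re^{\ii\theta}$ along two radii and the circle of radius $\max(0,r-|\theta|)$. This gives
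\[
|g(re^{\ii\theta})-g(r)|\le d\log(1+n|\theta|)+C\qquad(|\theta|\le\pi).
\]
As $|1-re^{\ii\theta}|\asymp(1+n|\theta|)/n$, we have $|B|\le Cn^dL(n)$ on $|z|=r$. Now
\[
(B-L(n)B^\circ)'=Bg'+L(n)\big(e^{g-g(r)}-1\big)(B^\circ)'.
\]
On $|z|=r$ both terms have squared norm $o(n^{1+2d}L(n)^2)$. For the second, put $x=n\theta$ and use dominated convergence with the bound $C(1+|x|)^{-2}$. By Parseval's identity,
\[
\sum_{n\le j<2n}(b_j-L(n)b_j^\circ)^2=o\big(n^{2d-1}L(n)^2\big).
\]
We may replace $L(n)$ by $L(j)$ on the left. Summing over $n,2n,4n,\dots$ gives (M).
\end{proof}

\section{Finite-Past Approximations of the Wiener-Kolmogorov Predictor}\label{wk}

In this section $X$ is purely nondeterministic. From now on $N=k+h$.

\subsection{The Phase Function}

On the unit circle let $\Theta=\overline B/B$. Define real numbers and Hankel matrices by
\[
\beta_j=-\widehat\Theta(j),\qquad G_l=(\beta_{l+1+i+j})_{i,j\ge0}.
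\]
For F($d$) we have $\Theta^\circ=e^{\ii d(\theta-\pi)}$ on $(0,2\pi)$, so $\beta_j^\circ=\sin(\pi d)/(\pi(j-d))$. Let $d<a<1-d$ and $w_j=(1-a)_j/j!\asymp(j+1)^{-a}$. Since
\[
\sum_{j\ge0}\frac{w_j}{i+j+1-a}=\int_0^1t^{i-a}(1-t)^{a-1}\dd t=\frac{\pi}{\sin\pi a}\,w_i,
\]
we have, coordinate by coordinate,
\begin{equation}\label{schur}
G_l^\circ w\le\frac{\sin\pi d}{\sin\pi a}\,w\qquad(l\ge0).
\end{equation}
Schur's test with $a=1/2$ gives $\|G_l^\circ\|\le\sin\pi d<1$.

\begin{lmm}\label{phase}
Let $\kappa_m=(1+z+\dots+z^{m-1})/m$. Under {\rm(M)}, $\|(\Theta-\Theta^\circ)\kappa_m\|^2=o(1/m)$. Under {\rm(C)}, $\sum_{j\ge n}(\beta_j-\beta_j^\circ)^2=o(1/n)$.
\end{lmm}

\begin{proof}
We have $|\Theta-\Theta^\circ|\le2|B/(\lambda_nB^\circ)-1|$, and $|\kappa_n\lambda_nB^\circ|\ge S_n/C$ for $|\theta|\le1/n$. So \eqref{approxB} with $p=\kappa_n$ gives
\begin{equation}\label{lebesgue}
\int_{|\theta|\le t}|\Theta-\Theta^\circ|^2\dd\theta=o(t)\qquad(t\downarrow0).
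\end{equation}
The first assertion follows because $|\kappa_m|\le C/(1+m|\theta|)$.

Under (C), write $\Theta-\Theta^\circ=\Theta^\circ U$ with $U=e^{-2\ii\operatorname{Im}g}-1$ and $g=\log(B/B^\circ)$. The function $U$ satisfies \eqref{modulus}, since $g$ does. The increment $\Theta^\circ(\cdot+t)-\Theta^\circ$ is $O(t)$ outside $|\theta|\le|t|$, and on this interval $\int|U|^2=o(|t|)$ by \eqref{lebesgue}. Hence $\Theta^\circ U$ satisfies \eqref{modulus}.
\end{proof}

For a vector $x=(\xi_{h-1},\dots,\xi_0,0,0,\dots)$ put
\[
|x|_h=\sum_{m<h}|\xi_m|+\Big(h\sum_{h/2\le m<h}\xi_m^2\Big)^{1/2}.
\]

\begin{lmm}\label{hankel}
Let $k\ge0$ and $G=(\mu_{k+1+i+j})_{i,j\ge0}$, where $\sum_{j\ge n}\mu_j^2\le\delta^2/n$ for all $n>k$. Then, with an absolute constant $C$,
\[
\|G\|\le C\delta,\qquad\|Gx\|\le C\delta N^{-1/2}|x|_h .
\]
\end{lmm}

\begin{proof}
Group the indices according to $2^p\le i+1<2^{p+1}$. The block $(p,q)$ of $G$ has Hilbert-Schmidt norm at most $\delta2^{-|p-q|/2}$, which gives the first bound. The column that multiplies $\xi_m$ has norm at most $\delta(N-m)^{-1/2}$, and this handles the terms $m<N/2$. The remaining terms exist only if $h>N/2$, and we apply the first bound to them.
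\end{proof}

\subsection{Mean-Squared Errors}

We observe $X_1,\dots,X_k$ and predict $X_{k+h}$. The isometry $\varepsilon_{k-j}\mapsto z^j$ sends $X_{k-j}$ to $z^jB$. It sends the Wiener-Kolmogorov predictor $\widetilde{X_k}(h)$, which uses the infinite past, to
\[
Y=z^{-h}(B-B_h),\qquad\text{where } B_h=\sum_{m<h}b_mz^m.
\]
Let $Y/B=\sum\phi_jz^j$. The truncated predictor is $\widetilde{X'_k}(h)=\sum_{j<k}\phi_jX_{k-j}$. The least-squares predictor $\widehat{X_k}(h)$ is the projection of $X_{k+h}$ on the span of the observations. Their excess errors are
\[
\Delta_k(h)=\mathbb E\big(\widehat{X_k}(h)-X_{k+h}\big)^2-\sum_{j<h}b_j^2,\qquad
\Delta'_k(h)=\mathbb E\big(\widetilde{X'_k}(h)-X_{k+h}\big)^2-\sum_{j<h}b_j^2 .
\]
Let $R_k$ be the image of $\widetilde{X_k}(h)-\widehat{X_k}(h)$. The image of $\widetilde{X_k}(h)-\widetilde{X'_k}(h)$ has the form $z^kR_0$ with $R_0\in H^2$. Both functions depend on $k$ and $h$, and
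\[
\Delta_k(h)=\|R_k\|^2,\qquad\Delta_k'(h)=\|R_0\|^2 .
\]
Let $\Pi$ be the projection of $L^2$ on $H^2$, and $T_lv=\Pi(\bar z^l\Theta v)$ for $v\in H^2$. For $y\in H^2$, the coefficient of $z^{-1-i}$ in $z^l\overline\Theta y$ is $-(G_ly)_i$. As $|\Theta|=1$, it follows that $T_lT_l^*=I-G_l^2$.

For $l=k$ and $h=1$, the last formula of the next proposition is an operator form of the series of \citet{inoue08}; see also \citet{ik} and \citet{bik}. The use of the $\beta_j$ comes from these papers.

\begin{prpstn}\label{repr}
Let $x_h=(b_{h-1},\dots,b_0,0,\dots)$, $u=G_kx_h$ and $l\in\{0,k\}$. For every real $y\in\ell^2$,
\begin{equation}\label{dual}
\|R_l\|^2-\|R_l-T_l^*y\|^2=2\langle u,y\rangle-\|T_l^*y\|^2 .
\end{equation}
If {\rm(C)} holds, then $\|G_k-G_k^\circ\|\to0$, $G_0-G_0^\circ$ is compact, $\|G_k\|\le\|G_0\|<1$, and
\begin{equation}\label{exact}
R_l=T_l^*(I-G_l^2)^{-1}u,\qquad\|R_l\|^2=\langle(I-G_l^2)^{-1}u,u\rangle .
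\end{equation}
\end{prpstn}

\begin{proof}
Since $\Theta B=\overline B$, we have $T_k(z^jB)=0$ for $0\le j<k$, and $T_kY=-\Pi(\bar z^{N}\Theta B_h)=u$. Therefore $T_lR_l=u$ in both cases, which gives \eqref{dual}.

Assume (C). Lemmas \ref{phase} and \ref{hankel} give $\|G_k-G_k^\circ\|\to0$. They also show that $G_0-G_0^\circ$ is the norm limit of the finite matrices obtained by cutting off the sequence $\beta-\beta^\circ$. We know that $\|G_0\|\le1$ and $\|G_0^\circ\|<1$. So if $\|G_0\|=1$, then $1$ is an eigenvalue of $G_0^2$, and $T_0^*y=0$ for some $y\ne0$. This means $By=\overline{zwB}$ with $w\in H^2$, which is impossible because $H^1\cap\overline{zH^1}=\{0\}$. Thus $\|G_0\|<1$, and $G_k$ is a submatrix of $G_0$.

If $T_lv=0$, then $Av=z^{l-1}\overline{Aw}$ for some $w\in H^2$. Both $Av$ and $Aw$ are in $H^1$ by Lemma \ref{lemC}, so $Av$ is a polynomial of degree less than $l$. Hence $\ker T_0=\{0\}$, and $\ker T_k$ is the image of the span of the observations. In both cases $R_l$ is the solution of $T_lR=u$ orthogonal to $\ker T_l$, which is \eqref{exact}.
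\end{proof}

\subsection{The Case of Fractionally Integrated Noise}

Let $\nu$ be the probability law on $(0,1)$ with density proportional to $t^{-d}(1-t)^{2d-1}$. Define
\begin{align}
J(k,h)&=\frac{d^2}{(1-2d)h}\left[1-\Big(\frac k{k+h}\Big)^{1-2d}\right],\label{J}\\
J'(k,h)&=\frac{d\tan\pi d}{\pi}\int_0^1\frac1{h(1-t)}\log\frac{k+h}{k+th}\;\nu(\mathrm dt).\label{Jp}
\end{align}
We have $d^2\le NJ\le d^2/(1-2d)$. The integrand of \eqref{Jp} equals $\int_k^\infty(x+h)^{-1}(x+th)^{-1}\dd x$, so it lies between $1/N$ and $\log(1/t)/((1-t)N)$. Thus $J\asymp J'\asymp1/N$.

\begin{prpstn}\label{Fd}
As $k\to\infty$, uniformly in $h\ge1$,
\[
\Delta_k^\circ(h)\sim(S_h^\circ)^2J(k,h),\qquad\Delta_k^{\prime\circ}(h)\sim(S_h^\circ)^2J'(k,h).
\]
\end{prpstn}

\begin{proof}
We drop the superscript. Let $e_n$ be the residual of $X_0$ after projection on $X_{-1},\dots,X_{-n}$, and $\tilde e_n$ that of $X_{-n}$ after projection on $X_{1-n},\dots,X_0$. They have the same variance $v_n$, and $v_n\to1$. Put $p_n(h)=\mathbb E(X_he_n)/v_n$ and $q_n(h)=\mathbb E(X_h\tilde e_n)/v_n$. With $\alpha=\alpha_{n+1}$, the Levinson recursion gives
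\[
(1-\alpha^2)p_{n+1}(h)=p_n(h)-\alpha q_n(h+1),\qquad(1-\alpha^2)q_{n+1}(h)=q_n(h+1)-\alpha p_n(h).
\]
The solution with $p_0(h)=q_0(h)=(d)_h/(1-d)_h$ is
\[
p_n(h)=b_h\frac{(n+1)_h}{(n+1-d)_h},\qquad q_n(h)=\frac h{n+h}\,p_n(h).
\]
To check this, put $m=n+1$ and use
\[
1-\alpha^2=\frac{m(m-2d)}{(m-d)^2},\quad\frac{q_n(h+1)}{p_n(h)}=\frac{h+d}{m+h-d},\quad\frac{p_{n+1}(h)}{p_n(h)}=\frac{(m+h)(m-d)}{m(m+h-d)}.
\]
The $\tilde e_n$ form an orthogonal basis of the past, and $q_n(h)\sim dS_hn^{-d}(n+h)^{d-1}$ uniformly in $h$. Hence
\[
\Delta_k(h)=\sum_{n\ge k}v_nq_n(h)^2\sim d^2S_h^2\int_k^\infty x^{-2d}(x+h)^{2d-2}\dd x=S_h^2J(k,h).
\]

For the truncated predictor, $z^hY/B=1-(1-z)^dB_h$ has derivative $dS_hz^{h-1}(1-z)^{d-1}$. So, uniformly in $h$,
\[
\phi_j=\frac{dS_h}{j+h}\frac{(1-d)_j}{j!}\sim\frac{dS_h}{\Gamma(1-d)}\frac{j^{-d}}{j+h}.
\]
Now $\Delta_k'(h)=\sum_{i,j\ge k}\phi_i\phi_j\sigma(i-j)$. For fixed $M$, the band $|i-j|\le M$ contributes $O(S_h^2k^{-2d}/N)$, both to this sum and to the expression below. Outside the band we use the equivalent of $\sigma$, and then let $M\to\infty$. This gives
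\[
\Delta'_k(h)\sim\frac{d^2S_h^2\,\Gamma(1-2d)}{\Gamma(d)\Gamma(1-d)^3}\int_k^\infty\!\!\int_k^\infty\frac{(xy)^{-d}|x-y|^{2d-1}}{(x+h)(y+h)}\dd x\dd y .
\]
By symmetry and the substitution $y=x/t$, the double integral is
\[
2\int_0^1t^{-d}(1-t)^{2d-1}\int_k^\infty\frac{\mathrm dx}{(x+h)(x+th)}\dd t .
\]
It has order $1/N$, so the band is indeed negligible. The normalising constant of $\nu$ is $\Gamma(1-d)\Gamma(2d)/\Gamma(1+d)$, and the reflection formula gives \eqref{Jp}.
\end{proof}

For $h=1$ the truncation error is equivalent to $d\tan(\pi d)/(\pi k)$. This constant is twice the constant $C(d)$ of \citet{godet07}, where the factor $2$ coming from the symmetry of the double sum is omitted.

\section{Next Step Prediction by Autoregressive Fitting}\label{ar}

Here $X$ is only assumed to be nondeterministic.

\subsection{Classical Recursions}

The following facts are in Chapters 1 and 3 of \citet{simon}. Let $A_n$, with $A_n(0)=1$, be the polynomial of the AR($n$) model given by the Yule-Walker equations, and let $A_n^\#(z)=z^nA_n(1/z)$. Then $A_n$ has no zero in the closed unit disk and
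\begin{equation}\label{levinson}
A_n=A_{n-1}-\alpha_nzA_{n-1}^\#,\qquad A_n^\#=zA_{n-1}^\#-\alpha_nA_{n-1}.
\end{equation}
The prediction variance $v_n=1+\Delta_n(1)$ satisfies $v_n=(1-\alpha_n^2)v_{n-1}$. The density $v_n|A_n|^{-2}$ has Fourier coefficients $\sigma(j)$ for $|j|\le n$. Put $t_j=\artanh\alpha_j$. Since $v_n\to1$,
\begin{equation}\label{tails}
\Delta_k(1)=(1+o(1))\sum_{j>k}t_j^2 .
\end{equation}
Let $F(z)=\sigma(0)+2\sum_{j\ge1}\sigma(j)z^j$. By Geronimus' theorem there are analytic self-maps $s_m$ of the disk, real on the real axis, such that
\begin{equation}\label{geronimus}
\frac{F}{\sigma(0)}=\frac{1+zs_0}{1-zs_0},\qquad s_m=\frac{\alpha_{m+1}+zs_{m+1}}{1+\alpha_{m+1}zs_{m+1}}.
\end{equation}
For $|z|=r$ this gives $\artanh|s_m|\le|t_{m+1}|+\artanh(r|s_{m+1}|)$. As $\artanh(rx)\le r\artanh x$ for $0\le x<1$, we obtain by iteration
\begin{equation}\label{sbound}
\artanh|s_m(z)|\le\sum_{j>m}r^{j-m-1}|t_j|,\qquad\frac12\log\frac{|F(z)|}{\sigma(0)}\le\sum_{j\ge1}r^j|t_j| .
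\end{equation}
Finally $\sum_{n\ge1} V(n)r^n=rF(r)/(1-r)^2$. So if $V$ is regularly varying with index $1+2d$, Karamata's Abelian theorem gives
\begin{equation}\label{abel}
F(e^{-1/n})\sim\Gamma(2+2d)\,V(n)/n .
\end{equation}

\subsection{Mean-Squared Error under Bounds on the Coefficients}

The class of \citet{godet07} consists of the purely nondeterministic processes such that
\begin{equation}\label{godet}
\sum|\sigma(j)|=\infty,\qquad a_j=O(j^{-d-1+\delta}),\quad b_j=O(j^{d-1+\delta})\quad\text{for every }\delta>0 .
\end{equation}
The constants must be allowed to depend on $\delta$, since the class is meant to include slowly varying factors.

\begin{prpstn}\label{class}
If \eqref{godet} holds, or if $V$ is regularly varying with index $1+2d$, then
\[
\liminf_{n\to\infty}\frac1{\log n}\sum_{k\le n}\Delta_k(1)\ge d^2 .
\]
There is a process satisfying \eqref{godet} for which $k\Delta_k(1)$ is unbounded.
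\end{prpstn}

\begin{proof}
Let $r=e^{-1/n}$. In both cases $|F(r\zeta)|\ge n^{2d-o(1)}$ for some $\zeta$ of modulus $1$. In the second case this is \eqref{abel}. In the first, $A$ has a zero $\zeta$ on the circle, for otherwise $b$ and $\sigma$ would be summable by Wiener's lemma. Then $|A(r\zeta)|\le\sum|a_j|(1-r^j)\le n^{-d+o(1)}$, and $\operatorname{Re}F\ge|B|^2$ in the disk. By \eqref{sbound}, the Cauchy-Schwarz inequality and $jr^j\le\min(j,n)$,
\[
(d^2-o(1))\log^2n\le\sum_j\frac{r^j}j\,\sum_jjr^jt_j^2\le\log\frac1{1-r}\,\sum_{k=0}^{n-1}\sum_{j>k}t_j^2 .
\]
With \eqref{tails}, this proves the first assertion.

For the second, let $r_m=1-2^{-2^m}$ and
\[
B=(1-z)^{-d}e^g,\qquad g(z)=\sum_{m\ge1}m\log\frac{1-r_mz}{1-r_m^2z}.
\]
Let $\Omega=\{|z|<2,\ z\ne1,\ |\arg(1-z)|<3\pi/4\}$. In $\Omega$ we have $|1-\rho z|\asymp1-\rho+|1-z|$ for $1/2\le\rho\le1$. So the $m$-th logarithm is at most $C\min(1,(1-r_m)/|1-z|)$ in modulus, and $e^{|g|}=O(|1-z|^{-\delta})$ for every $\delta>0$. A function which is analytic and $O(|1-z|^s)$ in $\Omega$ has Taylor coefficients $O(j^{-s-1})$ \citep[Theorem 1]{fo}. This gives the bounds of \eqref{godet}. Also $B$ is outer, since $1/B$ is bounded, and $\sigma$ is not summable, since $f$ is unbounded.

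Suppose that $\Delta_k(1)=\|A_kB-1\|^2\le K/k$ for all $k$. Take $r=r_m$ and $k=\lceil4K/(1-r)\rceil$. By the Cauchy-Schwarz inequality, $|A_kB-1|\le1/2$ at $r$ and at $r^2$. The polynomial $A_k$ is a product of $k$ factors $1-\zeta z$ with $|\zeta|<1$, and $r|1-\zeta r|^2\le|1-\zeta r^2|^2$. Hence $B(r^2)/B(r)\le3r^{-k/2}$, which is bounded in $m$. But every term of $g$ decreases on $(0,1)$, so
\[
\log\frac{B(r^2)}{B(r)}\ge-d\log2+m\log\frac{(1-r^3)^2}{(1-r^2)(1-r^4)}\sim m\log\frac98 .
\]
This is a contradiction.
\end{proof}

So under \eqref{godet} alone, the theorem of \citet{godet07} holds with the rate $O(k^{-1+\delta})$ that its proof provides, and not with $\delta=0$. We now determine when the smallest possible error $d^2/k$ is achieved.

\subsection{Exact Rate of Convergence of the AR($k$) Error}

\begin{thrm}\label{main}
For a nondeterministic process and $0<d<1/2$, the following are equivalent:
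\begin{itemize}
\item[\rm(i)] $V$ is regularly varying with index $1+2d$, and $\limsup k\Delta_k(1)\le d^2$;
\item[\rm(ii)] $\sum_{j>k}(\alpha_j-d/j)^2=o(1/k)$;
\item[\rm(iii)] $X$ is purely nondeterministic and $\sum_{j>k}(c_j-d/j)^2=o(1/k)$, that is, {\rm(C)} holds.
\end{itemize}
When they hold,
\[
\mathbb E\big(\widehat{X_k}(1)-X_{k+1}\big)^2=1+\frac{d^2}k+o\Big(\frac1k\Big).
\]
\end{thrm}

\begin{proof}
Fix $d'\in(d,1/2)$, and put $\gamma=1-2d'$ and $\eta_j=t_j-t_j^\circ$. Each of (i) and (ii) implies $\limsup k\sum_{j>k}t_j^2\le d^2$. Summation by parts then gives $\sum_{m\le j\le n}jt_j^2\le d'^2\log(n/m)+C$. Since $2|t_j|\le jt_j^2/d'+d'/j$,
\begin{equation}\label{logbound}
\sum_{m\le j\le n}|t_j|\le d'\log\frac nm+C\qquad(1\le m\le n).
\end{equation}
The same bound holds for F($d$).

\medskip\noindent\emph{(i) implies (ii).} For $i,p\ge0$ let
\[
E_i=\sum_{2^{i-1}<j\le2^i}j\eta_j^2,\qquad D_p=\sum_i2^{-\gamma|i-p|}\sqrt{E_i}.
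\]
The $E_i$ are bounded, and $\sqrt{E_i}$ bounds the sum of the $|\eta_j|$ over the same block. As $|\alpha_j-\alpha_j^\circ|\le|\eta_j|$, it suffices to prove that $E_i\to0$.

We first relate $F$ to the sums of the $\eta_j$. Let $n=2^p$, $r=e^{-1/n}$, $\tau_m=\artanh s_m(r)$ and $\psi(\tau)=\artanh(r\tanh\tau)$. By \eqref{geronimus},
\[
\frac12\log\frac{F(r)}{\sigma(0)}=\psi(\tau_0),\qquad\tau_m=t_{m+1}+\psi(\tau_{m+1}),\qquad\psi'(\tau)=\frac r{1+(1-r^2)\sinh^2\tau}.
\]
By the mean value theorem, $\psi(\tau_m)-\psi(\tau_m^\circ)=\rho_m(\tau_m-\tau_m^\circ)$ with $0<\rho_m\le r$. As $\psi$ is bounded, iteration gives
\[
\ell_p:=\psi(\tau_0)-\psi(\tau_0^\circ)=\sum_{j\ge1}\rho_0\cdots\rho_{j-1}\,\eta_j .
\]
For $m<n$, \eqref{sbound} and \eqref{logbound} bound $|\tau_m|$ and $|\tau_m^\circ|$ by $d'\log(n/(m+1))+C$. Hence $1-\rho_m\le Cn^{-1}(n/(m+1))^{2d'}$. So the product $\rho_0\cdots\rho_{j-1}$ is $1+O((j/n)^\gamma)$ for $j\le n$, and it is at most $e^{-j/n}$ for $j>n$. Therefore
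\begin{equation}\label{ell}
\Big|\ell_p-\sum_{j\le2^p}\eta_j\Big|\le CD_p .
\end{equation}
By \eqref{abel}, applied to $X$ and to F($d$), $\ell_{p+1}-\ell_p\to0$.

Next we use the value of the constant in (i). Since $t_j^\circ=d/j+O(j^{-2})$, \eqref{tails} gives
\[
\sum_{j>k}\Big(\eta_j^2+\frac{2d\,\eta_j}j\Big)\le o(1/k).
\]
Sum this over $2^p\le k<2^q$, where $q-p\ge2$ is fixed and $p\to\infty$. The $j$-th term receives the weight $\omega_j=(\min(j,2^q)-2^p)_+$. We have $\omega_j\ge j/2$ for $2^{p+1}<j\le2^q$. Also $\omega_j/j$ equals $1-2^p/j$ for $2^p<j\le2^q$, and is at most $2^q/j$ beyond. By \eqref{ell}, $\sum\omega_j\eta_j/j=\ell_q-\ell_p+O(D_p+D_q)$. Thus
\begin{equation}\label{energy}
\sum_{i=p+2}^qE_i\le C(D_p+D_q)+o(1),
\end{equation}
where $C$ does not depend on $q-p$.

Suppose that $E_i$ does not tend to $0$. By a diagonal argument there are indices $i_n\to\infty$ such that $E_{i_n+i}\to E_i^*$ for every $i\in\mathbb Z$, with $E_0^*>0$. Put $D_p^*=\sum_{i\in\mathbb Z}2^{-\gamma|i-p|}\sqrt{E_i^*}$. By dominated convergence, \eqref{energy} becomes
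\[
\sum_{i=p+2}^qE_i^*\le C(D_p^*+D_q^*)\qquad(p,q\in\mathbb Z,\ q\ge p+2).
\]
The right side is bounded, so $E^*$ is summable. Then $D_p^*\to0$ as $|p|\to\infty$, and the same inequality forces $E^*=0$, a contradiction.

\medskip\noindent\emph{(ii) implies (iii).} Under (ii), $\sum_{n<j\le2n}|\eta_j|\to0$. Let $W_n=\log A_{2n}-\log A_n$, with $W_n(0)=0$. We shall prove that, on the unit circle,
\begin{equation}\label{W}
\sup|W_n|\le d\log2+o(1),\quad\|W_n\|\le\frac C{\sqrt n},\quad\|W_n'\|\le C\sqrt n,\quad\|W_n-W_n^\circ\|=o\Big(\frac1{\sqrt n}\Big).
\end{equation}

We use the unimodular functions $\chi_n=A_n^\#/A_n$. Their arguments are essentially the Pr\"ufer phases, a standard tool for coefficients of size $1/j$ \citep[see][]{damanik}. By \eqref{levinson}, $\chi_n=M_{\alpha_n}(z\chi_{n-1})$, where $M_\alpha(\zeta)=(\zeta-\alpha)/(1-\alpha\zeta)$. In particular $\chi_n(1)=1$. On the circle, $M_{\alpha_j}$ is $e^{2|t_j|}$-Lipschitz, and $|M_{\alpha_j}(\zeta)-M_{\alpha_j^\circ}(\zeta)|\le C|\eta_j||\zeta^2-1|$. By \eqref{logbound},
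\[
|\chi_n'|\le C\sum_{j\le n}(n/j)^{2d'}\le Cn .
\]
The same holds for F($d$), so $|(z\chi^\circ_{j-1})^2-1|\le Cj|\theta|$ at $z=e^{\ii\theta}$, $|\theta|\le\pi$. Consequently
\begin{equation}\label{chi}
|\chi_n-\chi_n^\circ|\le C\sum_{j\le n}(n/j)^{2d'}|\eta_j|\,j|\theta|\le\delta_nn|\theta|,\qquad\text{with }\delta_n\to0 .
\end{equation}
The first estimate of \eqref{W} follows from $W_n=\sum_{n<j\le2n}\log(1-\alpha_jz\chi_{j-1})$ and (ii).

Iterating \eqref{levinson} gives $e^{W_n}=P+Q\chi_n$, where $P$ and $Q$ are polynomials of degree at most $n$. Here $P-1$ is the sum of the terms with $p$ even, and $z^nQ$ the sum of those with $p$ odd, in
\[
\sum_{p\ge1}(-1)^p\sum_{n<j_1<\dots<j_p\le2n}\alpha_{j_1}\cdots\alpha_{j_p}\,z^{j_p-j_{p-1}+\dots\pm j_1}.
\]
Let $K$ bound $\sum_{n<j\le2n}(|\alpha_j|+|\alpha_j^\circ|)$ for all $n$. Replace the factors $\alpha$ by $\alpha^\circ$ one at a time. When all the indices but one are fixed, the powers of $z$ are distinct, so Parseval's identity applies to the sum over the free index. The fixed indices contribute at most $K^{p-1}/(p-1)!$. Hence
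\[
\|P-P^\circ\|+\|Q-Q^\circ\|\le\sum_{p\ge1}\frac{pK^{p-1}}{(p-1)!}\Big(\sum_{j>n}(\alpha_j-\alpha_j^\circ)^2\Big)^{1/2}=o(n^{-1/2}).
\]
Comparing with the zero sequence instead, we get $\|P-1\|+\|Q\|\le Cn^{-1/2}$. Since $\alpha^\circ_j$ decreases, Abel summation over $j_1$ gives $|Q^\circ|\le C/(n|\theta|)$. With \eqref{chi},
\[
\|Q^\circ(\chi_n-\chi_n^\circ)\|^2\le C\int_{\mathbb R}\min\Big(\delta_n,\frac1{n|\theta|}\Big)^2\dd\theta=o(1/n).
\]
It follows that $\|e^{W_n}-1\|\le Cn^{-1/2}$ and $\|e^{W_n}-e^{W_n^\circ}\|=o(n^{-1/2})$. Also $\|(e^{W_n})'\|\le n\|P-1\|+Cn\|Q\|\le C\sqrt n$. For large $n$ the functions $W_n$ and $W_n^\circ$ take values in the closed unit disk, on which the exponential is bi-Lipschitz. This proves \eqref{W}.

By \eqref{W}, $-\log A_{2^p}$ converges in $H^2$ and almost everywhere to some $\Lambda$. Let $W=\sum_i|W_{2^i}|$. Its first $p$ terms add up to at most $d'p\log2+C$, and the remainder has norm at most $C2^{-p/2}$. So $\{W>d'p\log2+C+1\}$ has measure $O(2^{-p})$. As $2d'<1$, the function $e^{2W}$ is integrable. By dominated convergence, $v_{2^p}|A_{2^p}|^{-2}\to|e^\Lambda|^2$ in $L^1$. The spectral measure is therefore $|e^\Lambda|^2\dd\theta/2\pi$. So $X$ is purely nondeterministic and $\log B=\Lambda$.

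Finally,
\[
\log(B/B^\circ)=\log(A_1^\circ/A_1)-\sum_{i\ge0}(W_{2^i}-W_{2^i}^\circ).
\]
Consider the $\ell^2$ norm of the coefficients of index greater than $k$, and fix $\delta>0$. The first function contributes $O(1/k)$. The terms with $2^i\le\delta k$ contribute at most $C\sqrt{\delta/k}$, by the bound on the derivatives. The other terms contribute $o(k^{-1/2})$, by the last estimate of \eqref{W}. As $\delta$ is arbitrary, (iii) follows.

\medskip\noindent\emph{(iii) implies (i) and the equivalent.} The variance $V$ is regularly varying by Lemmas \ref{lemC} and \ref{lemM}. For $h=1$ we have $u=(\beta_{k+1+i})_{i\ge0}$. So $\|u^\circ\|=O(k^{-1/2})$, and $\|u-u^\circ\|=o(k^{-1/2})$ by Lemma \ref{phase}. Proposition \ref{repr} gives $\Delta_k(1)=\Delta_k^\circ(1)+o(1/k)$, and $\Delta_k^\circ(1)\sim d^2/k$.
\end{proof}

The long-memory processes of \citet{inoue08} and \citet{ck} with $\alpha_j\sim d/j$ satisfy (ii). This condition is much weaker: $j\alpha_j$ may even be unbounded. The equivalence of (ii) and (iii) is a long-memory analogue of the theorem of \citet{gi}, by which $\sum j\alpha_j^2<\infty$ if and only if $X$ is purely nondeterministic and $\sum jc_j^2<\infty$.

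For $f=|1-e^{\ii\theta}|^{-2d}e^u$, the theorem and \eqref{modulus} give the equivalent $d^2/k$ when $u$ is H\"older of order greater than $1/2$, when $u$ is continuous with bounded variation, and when $\sum|j||\hat u(j)|^2<\infty$. In the last case $f$ and $1/f$ may be unbounded on every interval. On the other hand, $u=\sum_m2^{-m/2}\cos(2^m\theta)$ is H\"older of order $1/2$ and violates \eqref{modulus}. Here $V$ is still regularly varying, because $|\theta|^{2d}f(\theta)$ has a positive limit at $0$. Hence $\limsup k\Delta_k(1)>d^2$.

\section{Prediction $h$ Steps Ahead}\label{hstep}

Throughout this section we assume (M), and $h$ ranges over the horizons with $S_h\ne0$. This includes $h=1$ and excludes at most finitely many values, since $S_h\to\infty$. All limits are taken as $k\to\infty$, uniformly in $h$.

\subsection{Lower Bounds for the Two Predictors}

Let $l\in\{0,k\}$. We normalise the objects of Proposition \ref{repr} by setting
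\[
\mathbf u=\frac{\sqrt N}{S_h}\,u,\qquad\mathbf R=\frac{\sqrt N}{S_h}\,R_l,\qquad y=\big(I-(G_l^\circ)^2\big)^{-1}\mathbf u^\circ .
\]
By \eqref{exact}, $\mathbf R^\circ=(T_l^\circ)^*y$. By Proposition \ref{Fd}, $\|\mathbf R^\circ\|^2$ is equivalent to $NJ$ if $l=k$ and to $NJ'$ if $l=0$, so it has order $1$. We keep $\gamma\in(0,1-2d)$ fixed.

\begin{lmm}\label{test}
The sequence $y$ is positive and nonincreasing, $\|y\|\le C$, $y_0\to0$, and
\begin{equation}\label{tight}
\sum_{i<\delta N}y_i^2+\sum_{i\ge N/\delta}y_i^2\le C\delta^\gamma\qquad(1/N\le\delta\le1).
\end{equation}
Moreover $|x_h|_h\le C|S_h|$ and, in the norm of $\ell^2$,
\begin{equation}\label{udiff}
\mathbf u-\mathbf u^\circ=\frac{\sqrt N}{S_h}(G_k-G_k^\circ)x_h+o(1).
\end{equation}
\end{lmm}

\begin{proof}
Let $d<a<1-d$. We have $u_i^\circ\le C\sum_{m<h}b_m^\circ/(N+i-m)$. The terms $m<N/2$ contribute at most $CS_h^\circ/(N+i)$. For the others, $b_m^\circ\le CS_h^\circ/N$ and $N+i-m\ge(i+1)^a(N-m)^{1-a}$. Hence $\mathbf u_i^\circ\le CN^{a-1/2}(i+1)^{-a}$. By \eqref{schur}, the same bound holds for $y=\sum_{p\ge0}(G_l^\circ)^{2p}\mathbf u^\circ$. Each term of this series is positive and nonincreasing. The choices $a=(1\pm\gamma)/2$ give the assertions on $y$.

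Let $x=x_h/S_h-x_h^\circ/S_h^\circ$. By \eqref{approxb}, $|x|_h\to0$ as $h\to\infty$. Since $|x_h^\circ|_h\le CS_h^\circ$, we get $|x_h|_h\le C|S_h|$. The remainder in \eqref{udiff} is $\sqrt NG_k^\circ x$. Its norm is at most $C|x|_h$ by Lemma \ref{hankel}, so it is uniformly small for large $h$. For fixed $h$, the entries of $x$ add up to $0$ and the first $h$ columns of $G_k^\circ$ differ by $O(k^{-3/2})$ in norm. So the remainder is then $O(1/k)$.
\end{proof}

\begin{thrm}\label{lower}
Assume {\rm(M)}, for instance that $X$ is purely nondeterministic with $b_j\sim j^{d-1}L(j)$. Then, with $J$ and $J'$ given by \eqref{J} and \eqref{Jp}, and uniformly in $h$,
\[
\Delta_k(h)\ge(1-o(1))\,S_h^2J(k,h),\qquad\Delta_k'(h)\ge(1-o(1))\,S_h^2J'(k,h).
\]
In particular $\liminf k\Delta_k(1)\ge d^2$.
\end{thrm}

\begin{proof}
We apply \eqref{dual} to a smoothed version of $y$. Fix $\delta\in(0,1)$, and let $m=\lfloor\delta N\rfloor$ and $\tilde y=\kappa_my$. As $y$ is positive and nonincreasing, $(y_i-y_{i+s})^2\le y_i^2-y_{i+s}^2$. So $\|y-z^sy\|^2\le2\sum_{i<s}y_i^2$, and by \eqref{tight}
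\begin{equation}\label{smooth}
\|\mathbf R^\circ-(T_l^\circ)^*\tilde y\|^2\le\|y-\tilde y\|^2\le C\delta^\gamma .
\end{equation}

By Lemma \ref{phase}, $\|(\Theta-\Theta^\circ)\kappa_m\|=o(N^{-1/2})$. The Cauchy-Schwarz inequality gives $\int|\Theta-\Theta^\circ||\tilde y|=o(N^{-1/2})$, and this integral bounds every coordinate of $(G_k-G_k^\circ)\tilde y$. The matrices are symmetric and $\|x_h\|_{\ell^1}\le C|S_h|$, so \eqref{udiff} yields
\[
\langle\mathbf u-\mathbf u^\circ,\tilde y\rangle\to0 .
\]
Next, for $\delta'\in(0,1)$, cut the series $y$ at the index $N/\delta'$. The first part is bounded by $C\sqrt{N/\delta'}$ on the circle, and the second has squared norm at most $C\delta'^\gamma$. Letting $k\to\infty$ and then $\delta'\to0$, we find
\[
\|(T_l-T_l^\circ)^*\tilde y\|\le\|(\Theta-\Theta^\circ)\kappa_my\|\to0 .
\]
So the right sides of \eqref{dual}, written for $(\mathbf R,\mathbf u)$ and for $(\mathbf R^\circ,\mathbf u^\circ)$ with the vector $\tilde y$, differ by $o(1)$. With \eqref{smooth}, this gives
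\begin{equation}\label{stable}
\|\mathbf R\|^2-\|\mathbf R^\circ\|^2\ge\|\mathbf R-T_l^*\tilde y\|^2-C\delta^\gamma-o(1)\ge\tfrac12\|\mathbf R-\mathbf R^\circ\|^2-C'\delta^\gamma-o(1).
\end{equation}
The constants do not depend on $\delta$, and we let $\delta\to0$.
\end{proof}

\subsection{Asymptotic Equivalents at Every Horizon}

\begin{thrm}\label{equiv}
Under the equivalent conditions of Theorem \ref{main}, uniformly in $h$,
\[
\Delta_k(h)\sim S_h^2J(k,h),\qquad\Delta_k'(h)\sim S_h^2J'(k,h).
\]
Conversely, if {\rm(M)} holds and one of these two equivalents is true for $h=1$, then these conditions are satisfied.
\end{thrm}

\begin{proof}
Assume (C), which implies (M). Lemmas \ref{phase} and \ref{hankel} and \eqref{udiff} give $\|\mathbf u-\mathbf u^\circ\|\to0$. We also have
\[
(I-G_l^2)^{-1}\mathbf u^\circ-y=(I-G_l^2)^{-1}\big(G_l^2-(G_l^\circ)^2\big)y,
\]
where the inverses are uniformly bounded. The right side tends to $0$. For $l=k$ this is because $\|G_k-G_k^\circ\|\to0$. For $l=0$ it is because $G_0^2-(G_0^\circ)^2$ is compact, while $y$ tends weakly to $0$ by Lemma \ref{test}. By \eqref{exact}, $\|\mathbf R\|^2=\langle y,\mathbf u^\circ\rangle+o(1)=\|\mathbf R^\circ\|^2+o(1)$. This gives both equivalents.

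For the converse, $V$ is regularly varying by Lemma \ref{lemM}. If $\Delta_k(1)\sim J(k,1)$, then (i) of Theorem \ref{main} holds. Suppose instead that $\Delta_k'(1)\sim J'(k,1)$, and let $A_{[k]}=\sum_{j\le k}a_jz^j$. For $h=1$ we have $z^{k+1}R_0=A_{[k]}B-1$, so \eqref{stable} gives
\[
\|A_{[k]}B-A_{[k]}^\circ B^\circ\|=o(k^{-1/2}).
\]
Let $p=A_k^\circ-A_{[k]}^\circ$. By the formula of \citet{hosking}, its coefficient of index $j$ is
\[
a_j^\circ\Big(\prod_{i=k-j+1}^k\frac i{i-d}-1\Big)=O\Big(j^{-1-d}\,\frac jk\,\Big(\frac k{k-j+1}\Big)^d\Big)\qquad(1\le j\le k).
\]
Hence $\|p\|=O(k^{-d-1/2})$. The polynomial $q=A_{[k]}+p/\lambda_k$ has degree at most $k$ and $q(0)=1$, so $\Delta_k(1)\le\|qB-1\|^2$. Now
\[
qB-1=(A_k^\circ B^\circ-1)+(A_{[k]}B-A_{[k]}^\circ B^\circ)+p\,(B/\lambda_k-B^\circ).
\]
The last term has norm $o(k^{-1/2})$ by \eqref{approxB}. So $\Delta_k(1)\le\Delta_k^\circ(1)+o(1/k)$, and (i) holds again.
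\end{proof}

Under (C), both excess errors thus have the exact order $S_h^2/(k+h)$. When $h=o(k)$,
\[
\Delta_k(h)\sim\frac{d^2S_h^2}k,\qquad\frac{\Delta_k'(h)}{\Delta_k(h)}\to\frac{\tan\pi d}{\pi d}.
\]
So the relative gain of least squares over truncation, which \citet{godet07} computed numerically for F($d$) and $h=1$, tends to $1-\pi d\cot\pi d$ for all these processes and horizons.

The theorem also describes longer horizons. By \eqref{approxb}, $\Var\widetilde{X_k}(h)=\sum_{j\ge h}b_j^2\sim d^2S_h^2/((1-2d)h)$ as $h\to\infty$. Therefore, under (C) and uniformly in $h$,
\[
\frac{\Var\widehat{X_k}(h)}{\Var\widetilde{X_k}(h)}=\Big(\frac k{k+h}\Big)^{1-2d}+o(1).
\]
This is the share of the predictable variance that $k$ observations recover. It tends to $1$ if and only if $h=o(k)$.

\end{document}
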